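# A two-flow proof of the cut-set theorems for survivable networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the validity and facet results of Atamtürk and Rajan for the single-commodity cut-set relaxation of survivable network design with directed cycles. One substitution turns the reserved cycle capacity into a second flow of the same value as the first. Validity then follows from a single rounding step. The facet property follows from one base point, three points for each further link, and one perturbation. The facet theorem as printed needs a correction: it is false when the demand lies strictly between 0 and 1/2 and the cut has at least two links. We prove the failure throughout this range, and we prove the printed statement for all other nonnegative demands and nonempty cuts.

## 1 Introduction

A survivable network must keep serving its demands when a link fails. Grover and Stamatelakis [7] achieve this with preconfigured cycles of spare capacity. Atamtürk and Rajan [2] reserve slack on directed cycles, and choose flows, cycles and integer capacities in one model. Their polyhedral results concern the relaxation of this model across a cut. Theorem 3.1 of [2] gives a class of valid inequalities, and Theorem 3.2 characterizes the facets in a subclass. Both are stated there without proof.

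For networks without survivability requirements, flow cut-set inequalities are due to Bienstock and Günlük [5] and Chopra, Gilboa and Sastry [6]. Their facial structure is studied in [1, 9], and their derivation by mixed-integer rounding [8] is reviewed in [4]. Our validity proof is this known derivation, applied to a suitable flow. The observation that a survivable cut must accommodate twice its demand is in [2], and our facet proof uses the standard indirect method.

The closest later work is [3], where Atamtürk and Rajan give facet conditions for partition inequalities based on directed p-cycles. We could not consult its full text, so we cannot compare proofs line by line. As we recall them, the facet conditions in [3] and [9] include restrictions on small demands. We therefore claim no priority for the need for such a restriction.

The present argument is short for three reasons. Firstly, a change of variables replaces the survivability constraints by nonnegativity constraints. Secondly, it removes the reverse flows from the inequality of the facet theorem, so one perturbation handles all reverse arcs. Thirdly, the links can be examined one at a time, with a single reference arc carrying the remaining demand. No earlier result on network design polyhedra is used.

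Section 2 describes the relaxation and the change of variables. Section 3 proves the two theorems, numbered as in [2], and Section 4 concludes.

## 2 Cycle slack as a second flow

### 2.1 The cut-set relaxation

Consider a nonempty cut with forward arcs $A^+$ and backward arcs $A^-$, and let $A=A^+\cup A^-$. Each link consists of an arc $a\in A^+$ and its reverse $\bar a\in A^-$. The reverse of $\bar a$ is $a$. For $B\subseteq A$, write $\bar B=\{\bar a:a\in B\}$ and $v(B)=\sum_{a\in B}v_a$.

Let $d\ge0$ be the demand across the cut. Arc $a$ has flow $x_a$, reserved cycle capacity $z_a$, and integer installed capacity $y_a$. The relaxation in [2] is

$$x(A^+)-x(A^-)=d,\qquad z(A^+)=z(A^-),\tag{1}$$

$$0\le x_a\le z_{\bar a},\qquad x_a+z_a\le y_a\qquad\forall a\in A.\tag{2}$$

Let $\mathcal F_C$ be the convex hull of its feasible points.

The network model of [2] installs capacity on links, so that $y_a$ and $y_{\bar a}$ are the same variable. Its cut-set relaxation can also be read with a separate variable for each arc. Everything below holds for both *link capacities* and *arc capacities*.

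### 2.2 The change of variables

Define

$$w_a=z_a-x_{\bar a}\qquad\forall a\in A.$$

This is the reserve on $a$ beyond what is needed to protect the flow on $\bar a$. The substitution is linear and invertible, so it preserves validity and the dimensions of faces. It turns (1)–(2) into

$$x(A^+)-x(A^-)=d,\qquad w(A^+)-w(A^-)=d,\tag{3}$$

$$x_a,w_a\ge0,\qquad x_a+w_a+x_{\bar a}\le y_a\qquad\forall a\in A.\tag{4}$$

Thus $x$ and $w$ are both flows of value $d$. We work in these coordinates from now on.

Equations (3) have a strictly positive solution, and every nonnegative solution is feasible with all sufficiently large integer capacities. Hence (3) describes the affine hull of $\mathcal F_C$, and the usual facet test takes the following form.

> A valid inequality with face $F$ defines a facet if and only if $F\ne\mathcal F_C$ and every linear equation holding on $F$ is a linear combination of (3) and the inequality taken as an equation.

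## 3 Strong valid inequalities

Let $\eta=\lceil2d\rceil$ and $r=2d-\lfloor2d\rfloor$. Whether or not $r=0$, we have

$$r\eta=2d-(1-r)\lfloor2d\rfloor.\tag{5}$$

For $S^+\subseteq A^+$, write $T=A^+\setminus S^+$.

### 3.1 Validity

The sum $x+w$ is a flow of value $2d$ bounded by $y$. This gives at once the simplest cut-set inequality, $y(A^+)\ge\eta$. The general inequality comes from the same flow.

**Theorem 3.1.** *For $S^+\subseteq A^+$ and $S^-\subseteq\overline{S^+}$, the inequality*

$$ry(S^+)+x(T)+z(T)-x(\bar T)+(1-r)y(S^-)-x(S^-)\ge r\eta\tag{6}$$

*is valid for $\mathcal F_C$.*

*Proof.* At a feasible point, put $f=x+w$, so that $0\le f\le y$. Define

$$Y=y(S^+)-y(S^-),\qquad W=f(T)+y(S^-)-f(S^-).$$

Then $Y$ is an integer, $W\ge0$, and

$$Y+W\ge f(A^+)-f(A^-)=2d.$$

If $Y\ge\eta$, then $rY+W\ge r\eta$. Otherwise $Y\le\lfloor2d\rfloor$, and (5) gives

$$rY+W\ge2d-(1-r)Y\ge r\eta.$$

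Since $z(T)-x(\bar T)=w(T)$, the left-hand side of (6) equals $rY+W+w(S^-)$. It is therefore at least $r\eta+w(S^-)\ge r\eta$. ∎

### 3.2 Facets

For $S^-=\emptyset$, inequality (6) becomes

$$ry(S^+)+x(T)+w(T)\ge r\eta.\tag{7}$$

Theorem 3.2 of [2] asserts that (7) defines a facet exactly when $r>0$ and $S^+\ne\emptyset$. To see that one more condition is needed, take $d=1/4$, $A^+=\{a,b\}$ and $S^+=\{a\}$. Then (7) reads $\frac12y_a+x_b+w_b\ge\frac12$, which is the sum of the two valid inequalities

$$\tfrac14y_a+x_b\ge\tfrac14,\qquad \tfrac14y_a+w_b\ge\tfrac14.$$

Its face satisfies the additional equation $x_b=w_b$, and so is not a facet. The exact statement is as follows.

**Theorem 3.2.** *Let $d\ge0$ and $S^-=\emptyset$. Inequality (6) defines a facet of $\mathcal F_C$ if and only if*

1. *$r>0$ and $S^+\ne\emptyset$, and*
2. *$d>1/2$ or $|A^+|=1$.*

Since $r=0$ at $d=0$ and $d=1/2$, this differs from the statement in [2] only when $0<d<1/2$ and $|A^+|\ge2$.

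*Proof.* Let $F$ be the face defined by (7).

**Sufficiency.** Fix $s\in S^+$. In the points listed below, $y_{\bar a}=y_a$ for all $a$, and all other unlisted variables are zero. For such nonnegative points, (4) reduces to $x_a+w_a\le y_a$ on the forward arcs. Moreover, each backward arc has at least as much spare capacity as its forward arc.

The point

$$p:\qquad x_s=w_s=d,\quad y_s=\eta$$

lies in $F$ and has spare capacity $1-r>0$ on $s$. Increasing $y_s$ by one leaves $F$, so $F\ne\mathcal F_C$.

Suppose that $\alpha x+\beta w+\gamma y=\delta$ holds on $F$. With arc capacities, each backward capacity can be increased by one without leaving $F$, so its coefficient is zero. Thus, in either model, we may index $\gamma$ by $A^+$.

The variables $x_s$ and $w_s$ do not occur in (7), and $y_s$ has coefficient $r>0$. By subtracting multiples of (3) and (7), we may therefore assume that

$$\alpha_s=\beta_s=\gamma_s=0.$$

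The point $p$ then gives $\delta=0$. It remains to show that all other coefficients vanish.

*Forward arcs.* Let $a\in A^+\setminus\{s\}$. If such an arc exists, then $d>1/2$ by condition 2. Hence $2d=\eta-1+r\ge1+r$, and so $r<d$. Put $t=(1+r)/4$, so that $r<2t<1$ and $t<d$. Consider three points:

| Point | $(x_a,w_a,y_a)$ | $(x_s,w_s,y_s)$ |
|---|---|---|
| $p_1$ | $(r,0,1)$ | $(d-r,\ d,\ \eta-1)$ |
| $p_2$ | $(0,r,1)$ | $(d,\ d-r,\ \eta-1)$ |
| $p_3$, if $a\in T$ | $(0,0,1)$ | $(d,\ d,\ \eta)$ |
| $p_3$, if $a\in S^+$ | $(t,t,1)$ | $(d-t,\ d-t,\ \eta-1)$ |

They are feasible, because $2d-2t<2d-r=\eta-1$, and each satisfies (7) with equality. Thus the affine function $\alpha_ax_a+\beta_aw_a+\gamma_a$ vanishes at three points of the $(x_a,w_a)$-plane. The first two span the line $x_a+w_a=r$, and the third is off that line. Hence $\alpha_a=\beta_a=\gamma_a=0$.

*Backward arcs.* Let $a\in A^+$. Start from $p$ if $a=s$, and from the point $p_3$ for $a$ otherwise. At this point, $s$, $a$ and their reverses all have spare capacity. Add a small $\varepsilon>0$ to both $x_s$ and $x_{\bar a}$. This preserves (3) and (4), and changes no variable of (7). Hence $\alpha_{\bar a}=-\alpha_s=0$. The same perturbation of $w$ gives $\beta_{\bar a}=0$.

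All coefficients vanish, so $F$ is a facet.

**Necessity.** If the conditions fail, then $r=0$, or $S^+=\emptyset$, or $0<d<1/2$ and $|A^+|\ge2$.

First let $T\ne\emptyset$. We claim that

$$\tfrac r2\,y(S^+)+x(T)\ge\tfrac r2\,\eta\tag{8}$$

is valid in each of these cases.

- If $r=0$, it says $x(T)\ge0$.
- If $S^+=\emptyset$, then $x(T)\ge d\ge r\eta/2$ by (3) and (5).
- If $0<d<1/2$, it says $d\,y(S^+)+x(T)\ge d$. This holds because either $y(S^+)\ge1$, or $x(S^+)=0$ and $x(T)\ge d$.

The same reasoning proves (8) with $w$ in place of $x$. The two inequalities add up to (7), so both are tight on $F$. Hence $x(T)-w(T)=0$ on $F$.

Neither this equation nor (7) contains a backward flow. A combination of (3) and (7) that produces it must therefore give (3) zero multipliers. But it is not a multiple of (7), in which $x(T)$ and $w(T)$ have equal coefficients. So $F$ is not a facet.

Now let $T=\emptyset$. If $r=0$, then (7) reads $0\ge0$ and $F=\mathcal F_C$. Otherwise $0<d<1/2$, $|A^+|\ge2$, and (7) is equivalent to $y(A^+)\ge1$. At a tight feasible point, one forward arc has capacity one and the others have capacity zero. By (4), $y_a=0$ forces $x_a=x_{\bar a}=0$. Together with (3), this shows that

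$$x_a-x_{\bar a}=d\,y_a$$

holds on $F$ for each $a\in A^+$. Any combination of (3) and (7) gives the same coefficient to all forward $x$-variables. This equation does not, since $|A^+|\ge2$. Again $F$ is not a facet. ∎

The proof of Theorem 3.1 also settles the remaining members of the class.

**Proposition 3.3.** *If $S^-\ne\emptyset$, then (6) does not define a facet of $\mathcal F_C$.*

*Proof.* Let $b\in S^-$. The left-hand side of (6) is at least $r\eta+w(S^-)$, so $w_b=0$ on its face. The coefficient of $y_b$ in (6) is positive, so a combination of (3) and (6) that produces $w_b=0$ cannot use (6). Nor is $w_b=0$ a combination of (3) alone, since such a combination gives opposite coefficients to $w_b$ and $w_{\bar b}$. ∎

## 4 Conclusions

Across a cut, a flow and its protecting cycles amount to two flows of equal value. In these coordinates, the cut-set inequalities of [2] follow from ordinary rounding, and their facets can be checked one link at a time. For $d\ge0$, inequality (6) defines a facet of the cut-set relaxation exactly when $S^-=\emptyset$, $S^+\ne\emptyset$, $2d$ is not an integer, and either $d>1/2$ or the cut has a single link.

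These facet statements concern $\mathcal F_C$, as in [2]. We have not addressed when they carry over to the polyhedron of the whole network, or to models in which cycles also protect their chords.
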